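# Reinforcement Learning with Function Approximation Can Keep Exponentially Many Policies Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of linear SARSA(0) and V(0) stay bounded, but the greedy policy may go on changing forever. This paper asks how many states and policies take part. In a large Markov decision process, the rest points of either algorithm, counted with sign by their number of tied actions, have generating function $\det(A+zB)/|\det(A+B)|$. Here $A$ is the usual TD matrix and $B$ measures feedback through the policy. In a broad class of tasks, overestimation on the decision boundary makes the number of ties grow linearly with the number of irrelevant features. For one task with linear rewards we find the exact answer: SARSA(0) converges, exactly $2^K$ policies are greedy infinitely often, and $K$ is asymptotically binomial.

## 1 Introduction

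Gordon [1] proved that trajectory-based SARSA(0) and V(0) converge to a bounded region. His bound allows for every policy. He remarks that in practice only a few policies may remain greedy after an initial period, and that this could be exploited. We ask how many do remain greedy.

Small examples show that the policy can chatter while the weights converge, and that there need not be a deterministic policy which is greedy for its own approximate values [2, 3, 4, 5]. Later convergence results [6, 7] require a Lipschitz dependence of the policy on the weights, which excludes $\epsilon$-greedy exploration. The closest work is that of Gopalan and Thoppe [8], who describe $\epsilon$-greedy learning by a differential inclusion whose rest points may lie on ties. Satpathy [9] studies equilibria and cycles under state aggregation, and Schaul et al. [10] measure persistent policy change experimentally. As far as we know, no earlier theorem says how likely chattering is under general linear approximation, or how many states it involves.

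We give three results. Theorem 1 is a counting formula for both algorithms, valid for any sequence of processes with a smooth limit and bounded total influence of the states. Theorem 2 treats random tasks in which actions affect both rewards and transitions. Under a sign condition, with $D$ irrelevant features, all rest points near a given solution have order $D$ ties, except with probability exponentially small in $D$. Theorem 3 follows the stochastic algorithm itself, from arbitrary initial weights, on a task whose rewards and optimal policy are exactly representable. With discount $0.99$, exploration rate $0.1$ and about a hundred weights, roughly fifty states chatter, and every combination of actions at those states recurs forever.

These results have limits. The number of states goes to infinity first. In general the count is signed, and we do not prove that the weights converge. Also, many policies need not mean bad policies: those in Theorem 3 agree at almost all states.

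Several ideas are borrowed. Counting equilibria by a change of variables is familiar from random games [11]. The proof of Theorem 1 adapts the weak continuity of Jacobian minors [12]. Its relatives in convex problems are the local Steiner formula [13] and the count of ties in the generalized lasso [14].

## 2 The algorithms

We use the setting of [1]. The states and actions are finite, every state is reachable, and every policy terminates. Each state-action pair has a feature vector $x(s,a)\in\mathbb R^d$; these span $\mathbb R^d$, and the terminal state has feature zero. For V(0), $x(s,a)$ depends only on $s$. The mean reward is $r(s,a)+\theta\cdot x(s,a)$, where the parameter $\theta$ lets us speak of typical rewards.

Both algorithms rank actions by a score which is affine in the weights $w$. For SARSA(0) it is $x(s,a)\cdot w$, and for V(0) it is $r(s,a)+E(x(s')\cdot w\mid s,a)$. Write $\ell(s,a)$ for its gradient. A possibly randomized stationary policy $\pi$ is *greedy* for $w$ if it uses only maximizers of the score.

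Before each trajectory the algorithm selects a deterministic greedy policy. At each step it follows that policy with probability $\kappa=1-\epsilon\in(0,1)$, and otherwise acts uniformly. The TD(0) updates are applied when the trajectory ends, with positive rates satisfying $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

When $\pi$ is followed in this way, the expected update is $-\alpha_tF$, where

$$F=A_\pi w-b_\pi-C_\pi\theta,$$

$$A_\pi=E\sum_i x_i(x_i-x_{i+1})^\top,\qquad b_\pi=E\sum_i x_i\,r(s_i,a_i),\qquad C_\pi=E\sum_i x_ix_i^\top .$$

Put $m_\pi=(A_\pi,b_\pi,C_\pi)$. We take three facts from [1]: $A_\pi$ is positive definite (though not symmetric), the weights are bounded with probability 1, and the update noise is a martingale difference of variance $O(1+|w|^2)$. It follows that $\det A_\pi>0$ and that the $\alpha_t$-weighted sum of the noise converges.

A *rest point* is a pair $(w,\pi)$ with $\pi$ greedy for $w$ and $F=0$. Its number of *ties* is

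$$K=\sum_s(\text{number of maximizers at }s-1).$$

Lemma 1 below shows that, for almost every $\theta$, a convergent run ends at a rest point and keeps switching among all the tied actions. In particular, the policy can settle only at a rest point with $K=0$.

At each tied state choose one reference maximizer, and let $p\in\mathbb R^K$ list the probabilities of the others. Let $N$ be the $d\times K$ matrix of the corresponding differences $\ell(s,a)-\ell(s,\text{reference})$, and let $R=\partial F/\partial p$. The *index* of the rest point is

$$\operatorname{ind}=\operatorname{sign}\det(N^\top A_\pi^{-1}R),$$

with value $+1$ if $K=0$. Changing $p$ moves the TD fixed point by $-A_\pi^{-1}R\,\mathrm dp$. So a single tie has index $+1$ exactly when using an action more often makes it look worse.

We consider sequences of processes, indexed by $n$, with the same actions and the same $d$. We impose three conditions on an open set $U$ of weights.

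- **(G)** For every $w\in U$, the columns of $N$ are linearly independent. Thus $K\le d$.
- **(I)** $\sum_sL_{n,s}$ is bounded in $n$. Here $L_{n,s}$ is the largest norm, over all $\pi$, of the derivative of $m_\pi$ as probability moves between two actions at $s$.
- **(S)** There is a $C^1$ function $m(w)=(A(w),b(w),C(w))$, with $A$ and $C$ positive definite, such that $m_\pi-m(w)\to0$ uniformly over $w$ in compact subsets of $U$ and $\pi$ greedy for $w$.

In the limit, $w$ is at rest for exactly one reward parameter, namely $\Theta(w)=C(w)^{-1}(A(w)w-b(w))$. Define the *feedback matrix*

$$B(w)=\frac{\partial}{\partial w'}\Big[A(w')w-b(w')-C(w')\Theta(w)\Big]_{w'=w}.$$

The Jacobian of $\Theta$ is then $C^{-1}(A+B)$. We assume that $\Theta$ is a diffeomorphism from $U$ onto its image. Near any point where $\det(A+B)\ne0$, this can be arranged by shrinking $U$.

## 3 The results

The intuition is as follows. While the policy stays fixed, the weights respond to a change in rewards through $A^{-1}$. Over a longer distance the policy changes at many states, and the weights respond through $(A+B)^{-1}$. The two rates can be reconciled only at ties, where a change in rewards alters a mixing probability. Comparing volumes tells us how often this happens.

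**Theorem 1** *Assume (G), (I) and (S). Let $\theta$ have a $C^1$ density $\rho$ with compact support in $\Theta(U)$. Let $W\subset U$ be compact and contain $\Theta^{-1}(\operatorname{supp}\rho)$ in its interior. Then, for SARSA(0) or V(0) and every real $z$,*

$$\lim_{n\to\infty}E\sum_{\text{rest points with }w\in W}\operatorname{ind}\cdot z^K\;=\;E\,\frac{\det(A+zB)}{|\det(A+B)|},$$

*where $A$ and $B$ are evaluated at $\Theta^{-1}(\theta)$.*

At $z=0$ there is no cancellation: the expected number of rest points without ties tends to $E[\det A/|\det(A+B)|]$. If the rest point is unique and $\det(A+B)>0$, then $z=1$ shows that its index is $+1$ with probability tending to 1. In that case the theorem gives the entire limit law of $K$.

PROOF: For a triple $m=(A,b,C)$ put $\Psi(w,m)=C^{-1}(Aw-b)$. A greedy pair $(w,\pi)$ is a rest point exactly when $\theta=\Psi(w,m_\pi)$. Choose a smooth $\chi\ge0$, supported in the interior of $W$ and equal to 1 near $\Theta^{-1}(\operatorname{supp}\rho)$. By (S), for large $n$, every rest point with $w\in W$ and $\theta\in\operatorname{supp}\rho$ has $\chi(w)=1$.

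We first put coordinates on the greedy pairs, by setting

$$y=w+\sum_{s,a}\pi(a|s)\,\ell(s,a).$$

As $\pi$ ranges over greedy policies, the sum ranges over the subgradients at $w$ of a convex function, the sum over states of the maximal score. So each $y\in\mathbb R^d$ comes from exactly one $w(y)$, and this proximal map is 1-Lipschitz [15]. On the open set $Y=\{y:w(y)\in U\}$, condition (G) shows that $y$ also determines $\pi(y)$.

Divide $Y$ into finitely many *pieces* according to the sets of maximizers. On a piece with $K$ ties, $w$ ranges over a relatively open *cell* in a flat of dimension $d-K$, and $p$ ranges over a product of simplices. Moreover,

$$\mathrm dy=\mathrm dw+N\,\mathrm dp,\qquad N^\top\mathrm dw=0 .$$

Thus $\pi(y)$ is piecewise affine. It is continuous by uniqueness and compactness, and hence locally Lipschitz. The boundaries of the pieces are null sets, and so are their images under $\Theta_n(y)=\Psi(w(y),m_{\pi(y)})$.

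Next we express both sides of the theorem as integrals of one $C^1$ form on $(w,m)$-space,

$$\omega=\chi(w)\,\rho(\Psi)\bigwedge_{j=1}^d\big(\partial_w\Psi_j\,\mathrm dw+z\,\partial_m\Psi_j\,\mathrm dm\big).$$

Let $H_1(y)=(w(y),m_{\pi(y)})$. On a piece with $K$ ties, $d-K$ coordinates move only $w$ and the other $K$ move only $m$. Therefore

$$H_1^*\omega=\chi\,\rho(\Theta_n)\,z^K\det(\partial\Theta_n/\partial y)\,\mathrm dy .$$

Differentiating $F=0$ gives $C_\pi\,\mathrm d\Theta_n=A_\pi\,\mathrm dw+R\,\mathrm dp$. So $A_\pi^{-1}C_\pi\,\partial\Theta_n/\partial y$ fixes $\ker N^\top$ pointwise and sends $N\,\mathrm dp$ to $A_\pi^{-1}R\,\mathrm dp$. This map is block triangular, whence

$$\det\frac{\partial\Theta_n}{\partial y}=\frac{\det A_\pi}{\det C_\pi}\cdot\frac{\det(N^\top A_\pi^{-1}R)}{\det(N^\top N)}.\tag{1}$$

The sign of (1) is the index. By the area formula, $\int_YH_1^*\omega$ is the expected signed count.

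Now let $H_0(y)=(w(y),m(w(y)))$. On pieces with ties this map has rank less than $d$, so $H_0^*\omega=0$. On the other pieces $w$ is a translate of $y$, and their cells cover almost all of $U$. Hence

$$\int_YH_0^*\omega=\int_U\rho(\Theta(w))\,\frac{\det(A+zB)}{\det C}\,\mathrm dw .$$

Substituting $\theta=\Theta(w)$ gives the right side of the theorem.

It remains to compare the two integrals. Put $H(t,y)=(1-t)H_0(y)+tH_1(y)$. Since $\chi(w(y))$ has compact support in $Y$, Stokes' theorem for Lipschitz maps [16, §4.1] shows that their difference is $\int_{[0,1]\times Y}H^*\mathrm d\omega$. For large $n$ the relevant values of $H$ lie in a fixed compact set, on which $\mathrm d\omega$ is bounded.

By (S), $|\partial H/\partial t|\le\eta_n$ there, with $\eta_n\to0$. Derivatives along a cell are bounded, and the derivative in a probability at state $s$ is at most $L_{n,s}$. So a piece with ties at $s_1,\dots,s_K$, listed with multiplicity, contributes at most a constant times

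$$\eta_n\,L_{n,s_1}\cdots L_{n,s_K}\operatorname{vol}_{d-K}(\text{cell}\cap W).$$

Pieces with the same tied states and tied actions have disjoint cells in one flat, so their volumes sum to at most a constant. Summing over the choices of tied states and actions bounds the difference by

$$O(\eta_n)\prod_s\big(1+O(L_{n,s})\big).$$

By (I) this is $O(\eta_n)$. $\square$

To see what the formula implies, consider *dice tasks*. There are two actions $\pm$ and finitely many positions, all reachable. On arriving at a position the agent rolls a fair $n$-sided die, and a state is a position together with a roll.

Each state's feature pair $x_s=(x(s,+),x(s,-))$ is drawn once, independently, from a Gaussian law depending on the position. These laws may be degenerate, so constant features are allowed. We require that the possible features span $\mathbb R^d$, and that $\nu_s=x(s,+)-x(s,-)$ have a density on a fixed nonzero subspace $\mathcal N$. For each position and action, $r$ and the probabilities of the next positions are bounded smooth functions of $x_s$ with bounded derivatives. The termination probability is bounded away from zero. Lemma 2 verifies (G), (I) and (S) for SARSA(0) off $\mathcal N^\perp$.

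Fix $w_0\notin\mathcal N^\perp$ at which the limiting matrices satisfy $\det(A_0+B_0)\ne0$, and put $\theta_0=\Theta(w_0)$. In the limit, let $h_j$ be the expected number of visits to position $j$, and let $h=\sum_jh_j$. Let $f_j$ be the density of $\nu_s\cdot w_0$ at zero, and let $\delta_\pm$ be the expected TD errors of the two actions at $s$. Define

$$\mu=-\kappa\sum_jh_jf_j\,E_j(\delta_++\delta_-\mid\nu_s\cdot w_0=0).$$

Thus $\mu>0$ says that, on the decision boundary, the learned values exceed their targets on average.¹ Now append to each $x(s,a)$ a vector $\psi(s,a)$ of $D\ge1$ independent standard normal features, which affect neither $r$ nor the transitions. The result is another dice task.

**Theorem 2** *If $\mu>0$, there are $c_0,c_1>0$, independent of $D$, with the following property. For each $D$ there is a compact neighborhood $W$ of $(w_0,0)$ such that, for any $C^1$ density of $\theta$ compactly supported in $\Theta(\operatorname{int}W)$,*

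$$\limsup_{n\to\infty}P(\text{some rest point in }W\text{ has }K\le c_0D)\le c_1e^{-c_0D}.$$

*The probability is over the features and an independent $\theta$.*

Since $K\le d+D$, the linear order is the largest possible.

PROOF: At $(w_0,0)$ the policy ignores $\psi$. Hence $\Theta=(\theta_0,0)$ and $A=\operatorname{diag}(A_0,hI)$. The symmetry $\psi\mapsto-\psi$ makes $B$ block diagonal, with first block $B_0$.

The $\psi$-part of the limiting $F$ is $-\sum_jh_jE_j[\psi(s,a)\delta_a]$. When we vary the policy, changes in $h_j$ and $\delta_a$ multiply terms of mean zero. Only the change in the action at $s$ remains, and it gives the block

$$-\kappa\sum_jh_jf_j\,E_j\big[(\psi_+\delta_+-\psi_-\delta_-)(\psi_+-\psi_-)^\top\mid\nu_s\cdot w_0=0\big]=\mu I .$$

So for small $W$, $\Theta$ is a diffeomorphism near $W$, and on $W$

$$\frac{\det A}{|\det(A+B)|}\le c_2\Big(\frac h{h+\mu}\Big)^D.\tag{2}$$

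In this proof the constants $c_i$ do not depend on $D$.

Next we bound the column $R_s$ of $R$ belonging to a tied state. By (5) below, $F$ is a smooth function of $w$, $\theta$ and finitely many averages over states. So $nR_s$ is a linear function of the terms which $s$ contributes to those averages, with continuous coefficients.

Evaluate these coefficients at the limit point. The original coordinates of $nR_s$ are then $O(1+|x_s|^2)$, independently of $D$, and the new coordinates are $-\kappa h_j(\psi_+\delta_+-\psi_-\delta_-)$. For small $W$ and large $n$, the resulting error in $nA_\pi^{-1}R_s$ is at most $(1+|x_s|^2+|\psi_s|^2)/\sqrt D$. Therefore

$$|A_\pi^{-1}R_s|\le\Lambda_s/n,\qquad\Lambda_s=c_3(1+|x_s|^2)\big(\sqrt D+|\psi_s|^2/\sqrt D\big).\tag{3}$$

From here on let $\nu_s$ include the new coordinates. For a Gaussian vector, the density of $\nu_s\cdot w$ times the conditional mean of $\Lambda_s|\nu_s|$ is jointly continuous in $w$ and the conditioning value. At $w=(w_0,0)$ and value zero it is $O(D)$, because $\psi_s$ is independent of the conditioning. After shrinking $W$, we thus have for all small $t$ and all $w\in W$

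$$E\big[\Lambda_s|\nu_s|\,\mathbf 1\{|\nu_s\cdot w|<t\}\big]\le2t\,c_4D.\tag{4}$$

Let $Z_k$ count the rest points in $W$ with $k$ ties. Fix $\eta>0$ and put $G=\rho(\Theta)\det A/\det C+\eta\chi$, with $\chi$ as before. By Lemma 2, with probability tending to 1 the features are *good*, meaning that (3) holds and $\rho(\Theta_n)\det A_\pi/\det C_\pi\le G(w)$ for all greedy pairs with $w\in W$.

Apply the area formula without signs, using (1), the volume element $\mathrm dy=\sqrt{\det N^\top N}\,\mathrm dw\,\mathrm dp$, and Hadamard's inequality. For good features this gives

$$E_\theta Z_k\le\sum_{|S|=k}\ \prod_{s\in S}\frac{\Lambda_s}n\int_{\{w:\ \nu_s\cdot w=0\text{ for }s\in S\}}G .$$

By the coarea formula, the last integral is the limit as $t\to0$ of

$$\sqrt{\det N^\top N}\int G(w)\prod_{s\in S}\frac{\mathbf 1\{|\nu_s\cdot w|<t\}}{2t}\,\mathrm dw .$$

The square root is at most $\prod_{s\in S}|\nu_s|$. Fatou's lemma, independence of the states and (4) now give

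$$E(Z_k;\ \text{good})\le\frac{(c_5D)^k}{k!}\int G .$$

As $\eta\to0$, $\int G$ tends to the mean of the left side of (2). For $c_0\le c_5$ we have $\sum_{k\le c_0D}(c_5D)^k/k!\le(ec_5/c_0)^{c_0D}$. So the upper limit in the theorem is at most

$$c_2\Big[\frac h{h+\mu}\Big(\frac{ec_5}{c_0}\Big)^{c_0}\Big]^D,$$

and the bracket is below $e^{-c_0}$ when $c_0$ is small. $\square$

Our last result concerns the *repeated bandit*. It has $n$ states with independent vectors $\phi_i\sim\mathrm N(0,I_D)$, and actions $a=\pm1$. A trajectory starts at a uniformly random state. After each step it stays there with probability $\gamma\in(0,1)$, and otherwise ends. The reward is $a\,\phi_i\cdot\vartheta$ plus independent standard normal noise. The approximator has weights $w=(v,u)$ and values

$$Q(i,a)=v+a\,\phi_i\cdot u .$$

It can represent the mean rewards, the differences between optimal action values, and the optimal policy. Put

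$$\beta=1-\gamma,\qquad\tau=1-\gamma\kappa^2>\beta,\qquad c=\kappa\sqrt{2/\pi}.$$

**Theorem 3** *Fix $\vartheta\ne0$ and suppose $\alpha_{t+1}/\alpha_t\to1$. There is a number $K_n$, determined by the task, such that the following holds for a set of features whose probability tends to 1. From any initial weights, with probability 1, SARSA(0) converges, its greedy action changes infinitely often at exactly $K_n$ states, and it selects exactly $2^{K_n}$ greedy policies infinitely often. Moreover, in distribution,*

$$K_n\to\operatorname{Binomial}(D-1,\,q),\qquad q=\frac{c^2(\tau-\beta)}{\tau-c^2\beta}.$$

For $\gamma=0.99$ and $\epsilon=0.1$ we get $q\approx0.50$. Since $q\to0$ as $\gamma\to0$, these ties come from the continuation value in the target.

PROOF: Put $\sigma_i=\pi(+|i)-\pi(-|i)$ and

$$\Sigma=\frac1n\sum_i\phi_i\phi_i^\top,\qquad g=\frac\kappa n\sum_i\sigma_i\phi_i,\qquad f(u)=\frac\kappa n\sum_i|\phi_i\cdot u| .$$

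As $\pi$ ranges over greedy policies, $g$ ranges over the subdifferential $\partial f(u)$, and $\sigma_i^2\,\phi_i\cdot u=\phi_i\cdot u$. The expected update per step, $-\beta F$, is therefore the right side of

$$\dot v=g\cdot(\vartheta-\beta u)-\beta v,\qquad\dot u=\Sigma(\vartheta-\tau u)-\beta v\,g,\qquad g\in\partial f(u).\tag{$*$}$$

As $n\to\infty$, $\Sigma\to I$ and $f(u)\to c|u|$ locally uniformly, with probability 1.

To apply Theorem 1, add a constant $\vartheta_0$ to the rewards and take $\theta=(\vartheta_0,\vartheta)$. This merely replaces $\beta v$ by $\beta v-\vartheta_0$ in $(*)$. Lemma 2 gives (G), (I) and (S) on $U=\{u\ne0\}$. Write $\hat u=u/|u|$ and $\bar\mu=c^2(\tau-\beta)/(1-c^2)$. The limiting equations vanish when

$$\vartheta=(\tau+\bar\mu)u,\qquad\beta v-\vartheta_0=\bar\mu|u|/c .$$

So $\Theta$ is a diffeomorphism of $U$ onto itself. The policy enters only through $g=c\hat u$, whose variations are orthogonal to $\vartheta-\beta u$. Hence

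$$\beta A=\begin{pmatrix}\beta&\beta c\,\hat u^\top\\ \beta c\,\hat u&\tau I\end{pmatrix},\qquad\beta B=\begin{pmatrix}0&0\\0&\bar\mu(I-\hat u\hat u^\top)\end{pmatrix},$$

and

$$\frac{\det(A+zB)}{|\det(A+B)|}=\Big(\frac{\tau+z\bar\mu}{\tau+\bar\mu}\Big)^{D-1}=(1-q+qz)^{D-1}.$$

Give $\theta$ any $C^1$ density with compact support in $U$. By Lemma 3, for large $n$ the weights at a rest point are unique and close to $\Theta^{-1}(\theta)$. They determine $g$ through $(*)$, and then $\pi$ by (G). Theorem 1 at $z=1$ shows that the index is $+1$ with probability tending to 1. The other values of $z$ then give the binomial law for the number $K_n$ of ties. Bounded convergence lets us average over the features.

Changing $\vartheta_0$ translates the rest points, scaling $\theta$ scales them, and the law of the features is rotation invariant. So the same limit law holds for each fixed $\vartheta\ne0$, with $\vartheta_0=0$. By the same symmetry and Lemma 1, almost surely $|\sigma_i|<1$ at every tied state. Lemma 3 now gives convergence of the weights. The greedy action is then eventually constant at untied states, and Lemma 4 shows that all $2^{K_n}$ choices at tied states recur. $\square$

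The first lemma connects rest points with the algorithms. Its averaging argument is standard; compare [3, 8].

**Lemma 1** *Assume (G). For almost every $\theta$, every rest point in $U$ gives positive probability to all maximizers. For such $\theta$, with probability 1, if $w_t\to w\in U$ then $w$ belongs to a rest point, and the actions selected as greedy infinitely often are exactly the maximizers at $w$. If the greedy policy is eventually constant, the weights converge.*

PROOF: Pairs which omit a maximizer lie on boundaries of pieces, whose images under $\Theta_n$ are null. This proves the first claim.

Suppose $w_t\to w$. Every action selected as greedy infinitely often is a maximizer at $w$. Sum the updates and divide by $\sum\alpha_t$. Since the noise series converges, zero is a convex combination of the vectors $F(w,\pi)$ for the recurring policies.

At fixed $w$, the expected TD error of a state-action pair is the same for all greedy policies. So $F$ is linear in the expected visit counts. A convex combination of visit counts satisfies the flow equations, and is therefore the visit count of the stationary policy obtained by normalizing it at each state. Apart from exploration, this policy uses only recurring actions. It gives a rest point, so by the first claim every maximizer recurs.

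The last claim is the convergence of TD(0) under a fixed policy. $\square$

**Lemma 2** *For almost every sequence of features and all large $n$, a dice task satisfies (G), (I) and (S) off $\mathcal N^\perp$. The repeated bandit satisfies them on $\{u\ne0\}$.*

PROOF: Almost surely any $\dim\mathcal N$ of the vectors $\nu_s$ are independent. Those tied at $w\notin\mathcal N^\perp$ cannot span $\mathcal N$, so there are fewer than $\dim\mathcal N$ of them. This gives (G).

Let $\langle\cdot\rangle_j$ average over the rolls at position $j$ and over the agent's action. Let $k_{j'}(s,a)$ be the probability of moving to $j'$. The matrix $(\langle k_{j'}\rangle_j)$ has row sums bounded away from 1, so the visit counts $h_j$ are smooth functions of it. Also,

$$C_\pi=\sum_jh_j\langle xx^\top\rangle_j,\quad b_\pi=\sum_jh_j\langle xr\rangle_j,\quad A_\pi=C_\pi-\sum_{j,j'}h_j\langle xk_{j'}\rangle_j\langle x\rangle_{j'}^\top .\tag{5}$$

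State $s$ contributes $O((1+|x_s|^2)/n)$ to each average. The strong law gives (I).

Within distance $\delta$ of $w$, the greedy action can vary only at states with $|\nu_s\cdot w|\le\delta|\nu_s|$. The limiting contribution of these states vanishes as $\delta\to0$. Covering a compact set with finitely many small balls shows that the averages converge uniformly.

Each limit is a constant plus the integral of a smooth, rapidly decreasing function over the half-space $\{\nu\in\mathcal N:\nu\cdot w>0\}$. Rotating this half-space to a fixed one shows that the integral is smooth in $w$. The limit $C$ is positive definite because the agent explores. If termination has probability at least $\beta$, telescoping gives

$$\xi^\top A_\pi\xi\ge\tfrac12E\sum_i(\xi\cdot x_i-\xi\cdot x_{i+1})^2\ge\tfrac\beta2\,\xi^\top C_\pi\xi ,$$

so the limit $A$ is positive definite too. This proves (S).

For the repeated bandit, $\nu_i=(0,2\phi_i)$, and $m_\pi$ is affine in $\Sigma$, $g$ and $\frac1n\sum_i\sigma_i^2\phi_i\phi_i^\top$. The same arguments apply. $\square$

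The next lemma uses Proposition 1.3, Lemma 3.5 and Theorem 3.6 of [17]. Suppose a stochastic approximation has bounded iterates and a convergent noise series. Suppose its mean update lies in an upper semicontinuous set-valued field with nonempty compact convex values and linear growth. Then each limit point lies on a bounded *complete* solution of the differential inclusion, that is, one defined for all real times.

**Lemma 3** *Let $\vartheta$ range over a compact set excluding zero. For almost every sequence of features and all large $n$, $(*)$ has exactly one bounded complete solution. It is constant, and it tends uniformly to*

$$u_\infty=\vartheta/(\tau+\bar\mu),\qquad v_\infty=\bar\mu|u_\infty|/(c\beta)>0$$

*as $n\to\infty$. SARSA(0) converges to this solution with probability 1.*

PROOF: We repeatedly use one observation. Suppose a bounded absolutely continuous function on $\mathbb R$ satisfies $\dot y\le-k(y-y_0)$, with $k>0$, at almost every time when $y>y_0$. Then $y\le y_0$ always, since otherwise $y$ would be unbounded in the past.

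Consider first a bounded complete solution of the limiting inclusion, scaled so that $|\vartheta|=1$. Write $g=ce$ with $e\in\partial|u|$, and put $\lambda=c\beta v$. Then

$$\dot u=\vartheta-\tau u-\lambda e,\qquad\dot\lambda=\beta(c^2e\cdot\vartheta-\lambda-\beta c^2|u|).$$

The second equation gives $\lambda\le c^2$. Almost everywhere $\frac{\mathrm d}{\mathrm dt}|u|=e\cdot\dot u$, including on $\{u=0\}$. So $\zeta=\lambda-\beta c^2|u|$ satisfies

$$\dot\zeta=\beta\big[-(1-c^2|e|^2)\lambda+c^2(\tau-\beta)|u|\big].$$

Let $T=\sup|u|$. Where $\zeta<-\beta c^2T$ we have $\lambda\le\zeta+\beta c^2T<0$, and so $\dot\zeta\ge-\beta(1-c^2)(\zeta+\beta c^2T)$. Hence $\zeta\ge-\beta c^2T$ always. Where $u\neq0$, it follows that

$$\tfrac{\mathrm d}{\mathrm dt}|u|\le1+\beta c^2T-(\tau+\beta c^2)|u| .$$

Thus $(\tau+\beta c^2)T\le1+\beta c^2T$, so $T\le1/\tau$ and $\lambda\ge\zeta\ge-c^2$.

Now $u_1=u\cdot\vartheta$ satisfies $\dot u_1\ge1-c^2-\tau u_1$, so $u_1\ge(1-c^2)/\tau$. The orthogonal part of $u$ obeys

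$$\frac{\mathrm d}{\mathrm dt}\frac{u_\perp}{u_1}=-\frac1{u_1}\cdot\frac{u_\perp}{u_1},$$

so $u_\perp=0$ and $e=\vartheta$. What remains is a stable linear equation, whose only bounded complete solution is $(v_\infty,u_\infty)$.

For finite $n$, write $(*)$ as

$$\dot w=-\tilde A w+(g\cdot\vartheta,\ \Sigma\vartheta),\qquad\tilde A=\begin{pmatrix}\beta&\beta g^\top\\ \beta g&\tau\Sigma\end{pmatrix}.$$

By Cauchy–Schwarz, $gg^\top\preceq\kappa^2\Sigma$, so $\tilde A\succeq\beta(1-\kappa)\operatorname{diag}(1,\Sigma)$. Hence the field points inward on large spheres, and a constant solution $(v^*,u^*)$, with subgradient $g^*$, exists by Kakutani's theorem. For large $n$, all bounded complete solutions also lie in a common ball and have a common Lipschitz constant.

Take any sequence of such solutions, with $n\to\infty$ and arbitrary time shifts. Along a subsequence $\vartheta$ converges, the solutions converge locally uniformly, and their subgradients converge weakly. The subgradient inequality passes to the limit, so the limit solves the limiting inclusion. Consequently, given $\delta>0$, for large $n$ every bounded complete solution stays within $\delta$ of $(v_\infty,u_\infty)$.

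Put $\tilde w=(\tilde v,\tilde u)=(v-v^*,u-u^*)$ and $\Delta=g-g^*$. Subtraction gives

$$\dot{\tilde w}=-\tilde A\tilde w+\big(\Delta\cdot(\vartheta-\beta u^*),\ -\beta v^*\Delta\big).$$

Since $f$ is convex and homogeneous, $u\cdot\Delta\ge0\ge u^*\cdot\Delta$. Thus $\tilde u\cdot\Delta\ge|u^*\cdot\Delta|$. Write $\vartheta-\beta u^*=(\tau+\bar\mu-\beta)u^*+\xi$, where $|\xi|=O(\delta)$, and define

$$J=\frac12\Big(\tilde v+\frac{\xi\cdot\tilde u}{\beta v^*}\Big)^2+\frac12|\tilde u|^2 .$$

The terms $\xi\cdot\Delta$ cancel in $\dot J$, leaving

$$\dot J\le-\tilde w^\top\tilde A\tilde w+O(\delta)|\tilde w|^2+O(\delta)|u^*\cdot\Delta|-\beta v^*\,\tilde u\cdot\Delta .$$

For small $\delta$ this is at most a negative multiple of $J$. So $J\equiv0$, which proves uniqueness. Convergence of SARSA(0) follows from [1] and [17]. $\square$

**Lemma 4** *In the repeated bandit, suppose $w_t\to w^*$ with probability 1, where $(w^*,\pi^*)$ is a rest point with $v^*>0$. Suppose the $K$ tied states have linearly independent $\phi_i$ and $|\sigma_i^*|<1$, and that $\alpha_{t+1}/\alpha_t\to1$. Then, with probability 1, every assignment of actions to the tied states is strictly greedy infinitely often.*

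PROOF: Let $S$ be the set of tied states, and let $\Pi$ project orthogonally onto the span of their features. Near $w^*$, the expected update direction for $u$ is

$$-\frac{\kappa v^*}n\sum_{i\in S}(\sigma_i-\sigma_i^*)\phi_i+O(|w-w^*|).$$

We have $(\sigma_i-\sigma_i^*)\,\phi_i\cdot u\ge(1-|\sigma_i^*|)\,|\phi_i\cdot u|$. So on a small neighborhood $\mathcal O$ of $w^*$ there are $k_1,k_2>0$ such that, conditionally on the past,

$$E|\Pi u_{t+1}|^2\le|\Pi u_t|^2-2k_1\alpha_t|\Pi u_t|+k_2\alpha_t^2 .$$

Put $k=k_2/k_1$. While $w_t\in\mathcal O$ and $|\Pi u_t|\ge k\alpha_t$, Jensen's inequality gives

$$E|\Pi u_{t+1}|\le|\Pi u_t|-k_1\alpha_t/2 .$$

Since $\sum\alpha_t=\infty$, the supermartingale convergence theorem shows that these two conditions cannot both hold from some time on. The first eventually does, so $|\Pi u_t|<k\alpha_t$ infinitely often.

At such a time, there is a fixed positive probability that the next $K$ trajectories have length one and visit the tied states in turn. The visit to $i$ adds to $u$ its learning rate times $e_i\phi_i$. Given the past and the action, $e_i$ is normal with variance 1, and its mean is bounded as long as the earlier $e_j$ are.

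Fix a pattern of signs. The Gram matrix of the tied features is invertible. So there is a bounded open box of vectors $(e_i)$ for which each $\phi_j\cdot\sum_ie_i\phi_i$ has the prescribed sign and magnitude exceeding $k|\phi_j|+1$. For large $t$ the $K$ learning rates are nearly equal, so landing in this box makes the pattern strictly greedy. The conditional probability of landing there is bounded below, and the conditional Borel–Cantelli lemma finishes the proof. $\square$

## Footnotes

¹ For example, take one position, trajectories of length one, independent scalar features $x(s,\pm)\sim\mathrm N(0,1)$, $r=-1$ and $\theta_0=1$. Then $w_0=1-\kappa/\sqrt\pi$, $B_0=0$, and the mean TD error on the boundary is $-1$. The hypotheses persist under small smooth changes, including action-dependent continuation.
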